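# Limits of the Gâteaux approach in second-order optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order sufficient condition of Bednařík and Pastor in normed spaces requires a lower Peano derivative which is coercive and Fréchet, that is, uniform in directions. We study what remains without the uniformity. For every $\varepsilon>0$ we construct a convex $C^{1,1}$ function on $\ell_2$ whose Peano derivative is coercive at every point, although the isolated minimizers of order 2 of all its linear perturbations occupy length at most $\varepsilon$ on every line. For a second such function, coercivity holds almost everywhere on every line and these minimizers are null on every line. The two features cannot be combined. If a continuous convex function on a Banach space has a coercive Peano derivative at every point, then every ball contains a set of such minimizers having positive length on some line.

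*Keywords:* Peano derivative; Second-order optimality conditions; Isolated minimizer; $C^{1,1}$ function; Null sets

## 1. Introduction and preliminary facts

Optimality conditions which inspect a function only along rays are easy to apply. In finite dimension they are available for wide classes of nonsmooth functions, see e.g. [1–4]. In infinite dimension they need an additional assumption.

Let us fix the notation. Throughout, $X\ne\{0\}$ is a real normed space with dual $X^*$ and unit sphere $S_X$, and $B(x,r)$ is an open ball. We write $H=\ell_2$, and $\lambda_d$ is the Lebesgue measure on a $d$-dimensional affine subspace. For a real function $f$ defined near $x\in X$ we put
$$f^\ell(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}{t},$$
$$f^{\prime\ell}_P(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)-tf^\ell(x;h)}{t^2/2}.\tag{1}$$
The function $f$ is *$\ell$-stable at $x$* if, for some $K>0$, we have $|f^\ell(y;h)-f^\ell(x;h)|\le K\|y-x\|$ for all $h\in S_X$ and all $y$ near $x$. Functions with a Lipschitz derivative, called $C^{1,1}$ functions, have this property at every point. For a real $p\ge2$, the point $x$ is an *isolated minimizer of order $p$* if, for some $a>0$, we have $f(y)\ge f(x)+a\|y-x\|^p$ for all $y$ near $x$.

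**Theorem 1** ([2,3]). *Suppose that $f:\mathbb R^m\to\mathbb R$ is $\ell$-stable at $x$, and that $f^\ell(x;h)=0$ and $f^{\prime\ell}_P(x;h)>0$ for all unit vectors $h$. Then $x$ is an isolated minimizer of order 2.*

Bednařík and Pastor [4] call $f^{\prime\ell}_P(x;\cdot)$ *Fréchet* if for every $\varepsilon>0$ there is $\delta>0$ such that, for all $h\in S_X$ and $0<t<\delta$, the quotient in (1) exceeds $f^{\prime\ell}_P(x;h)-\varepsilon$ (or $1/\varepsilon$, when the derivative is $+\infty$). We call $f^{\prime\ell}_P(x;\cdot)$ *coercive* if its infimum over $S_X$ is positive.

**Theorem 2** ([4, Theorem 3]). *Suppose that $f:X\to\mathbb R$ satisfies $f^\ell(x;\cdot)=0$, and that $f^{\prime\ell}_P(x;\cdot)$ is coercive and Fréchet. Then $x$ is an isolated minimizer of order 2.*

It is well known that finite-dimensional sufficient conditions can fail at an individual point of an infinite-dimensional space. For examples and for remedies of compactness type, see [5,6]. The gap between second-order Gâteaux and Fréchet expansions of convex functions was studied by Borwein and Noll [7]. A convex $C^{1,1}$ function on $\ell_2$ may have no second-order Fréchet expansion at any point [8], whereas Wang [9] recently proved that every continuous convex function on $\ell_2$ has second-order Gâteaux expansions on a dense set. The absence of a Fréchet expansion, however, does not exclude quadratic growth, as one sees by adding $\|\cdot\|^2$. In the positive direction, Fabian's theorem on Lipschitz smooth points [10] gives, by duality, quadratic growth for a dense set of linear perturbations of a continuous convex function on $\ell_2$ with superlinear growth. This concerns the perturbations, and not the size of the set of minimizers.

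A linear perturbation does not change (1), and it can make any point of differentiability stationary. We can therefore ask *at how many points* Theorem 2 stays true without the Fréchet property. The aim of this paper is to prove the following.

- For a continuous convex function on a Banach space, coercivity at **every** point gives the conclusion, after a linear perturbation, on a set of positive length on some line inside each ball. In separable spaces this set has positive measure for every nondegenerate Gaussian measure (Theorem 3 and Corollary 1).
- For convex $C^{1,1}$ functions on $\ell_2$ with coercivity at every point, the set can have length at most $\varepsilon$ on **all** lines (Theorem 4(i)). It can also be meagre (Example 1).
- With coercivity only **almost everywhere** on every line, the conclusion can fail almost everywhere on every line (Theorem 4(ii)).

The functions in Theorem 4 also exclude isolated minimizers of every order $p<4$. If lines are replaced by planes, they exclude all orders.

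The geometric idea behind Theorem 4 is a family of balls which comes close to every point and yet has a small union. It is due to Preiss and Tišer [11], who found a $\sigma$-porous set whose complement is null on every line. Matoušek and Matoušková [12] developed it to obtain an equivalent norm on $\ell_2$ which is Fréchet differentiable only on an Aronszajn null set. We add a quantitative estimate for all lines and planes, and control of the derivative (1) at every point.

We use three classical facts.

**(A)** A convex function on an open convex subset of $\mathbb R^m$ has a second-order Taylor expansion at almost every point (Alexandrov's theorem, see [13, Theorem 13.51]).

**(B)** Let $g:H\to\mathbb R$ be continuous and convex. Then $y\mapsto g(y)+\frac12\|z-y\|^2$ has a unique minimizer $\operatorname{prox}(z)$, which depends continuously on $z$. The minimal value is a convex function of $z$ with the 1-Lipschitz gradient $z-\operatorname{prox}(z)\in\partial g(\operatorname{prox}(z))$, see [14].

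**(C)** A nondegenerate Gaussian measure on a separable Banach space is positive on nonempty open sets. Its null sets are preserved under translations by vectors from a dense linear subspace, the Cameron–Martin space [15].

**Lemma 1.** *Let $g$ be convex on an open convex neighbourhood of $\{u\in\mathbb R^m;\ \|u\|\le\delta\}$, and let $\sigma$ be the uniform probability measure on $S_{\mathbb R^m}$. If*
$$\int g(\delta u)\,d\sigma(u)-g(0)<\frac{\delta^2}{2m},$$
*then at each point of a subset of $B(0,\delta)$ of positive measure, $g$ has a second-order Taylor expansion whose Hessian has trace less than 1.*

**Proof.** Otherwise, by (A), the trace is at least 1 almost everywhere in $B(0,\delta)$. Let $\varphi\ge0$ be smooth with compact support in this ball. The symmetric second differences of $g$ in the coordinate directions are nonnegative, so Fatou's lemma gives $\int g\,\Delta\varphi\ge\int\varphi$. Thus $g(u)-\|u\|^2/(2m)$ is subharmonic in the ball and continuous on its closure. The mean value inequality contradicts the assumption. □

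## 2. Gâteaux approach

We first name the two objects to be compared, and then we prove the lower bound.

**Definition 1.** Let $f$ be a real function on an open subset of $X$. We put
$$c_f(x)=\inf_{h\in S_X}f^{\prime\ell}_P(x;h).$$
For $p\ge2$, we denote by $Q_p(f)$ the set of all $x$ which are isolated minimizers of order $p$ for $f-x^*$ with some $x^*\in X^*$.

Clearly $Q_2(f)\subset Q_p(f)$. At a point of Gâteaux differentiability, the only possible $x^*$ is $f'(x)$. By Theorem 1, every $C^{1,1}$ function on $\mathbb R^m$ satisfies $Q_2(f)=\{x;\ c_f(x)>0\}$.

Let $f$ be continuous and convex on an open convex set $\Omega$. Then $Q_2(f)=\bigcup_{j\ge1}Q^j$, where $Q^j$ consists of those $x$ with $B(x,2/j)\subset\Omega$ for which some $x^*\in X^*$ satisfies
$$f(x+v)\ge f(x)+x^*(v)+\|v\|^2/j\quad\text{whenever }\|v\|\le1/j.\tag{2}$$
Such an $x^*$ is a subgradient, and subgradients are locally bounded. By weak\* compactness each $Q^j$ is closed, so $Q_2(f)$ is a Borel set.

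**Theorem 3.** *Let $X$ be a Banach space with a dense linear subspace $Y$. Let $f$ be continuous and convex on a nonempty open convex set $\Omega\subset X$, and suppose that*
$$c_f(x)>0,\quad\forall x\in\Omega.$$
*Then there are a finite-dimensional subspace $\{0\}\ne E\subset Y$ and a nonempty open set $W\subset X$ such that $Q_2(f)$ has positive Lebesgue measure in $z+E$ for every $z\in W$.*

**Proof.** Suppose the contrary. Then, for every such $E$,
$$\{z\in X;\ Q_2(f)\text{ is null in }z+E\}\quad\text{is dense in }X.\tag{3}$$
For $m\ge0$, we call $(x;h_1,\dots,h_m)$ *admissible* if

- $x\in\Omega\setminus Q_2(f)$, and $h_j\in Y$ with $\|h_j\|=j$ for $j\le m$;
- the function $u\mapsto f(x+\sum_ju_jh_j)$ has at $0\in\mathbb R^m$ a second-order Taylor expansion whose Hessian $A$ has trace less than 1.

For $m=0$ only $x\in\Omega\setminus Q_2(f)$ is required, and we read $A=0$. Such a point exists by (3).

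*Step 1.* Let $(x;h_1,\dots,h_m)$ be admissible, and let $O\subset\Omega$ be an open neighbourhood of $x$. We find $x'\in O$ and $h_{m+1}$ such that $(x';h_1,\dots,h_{m+1})$ is admissible.

Take $x^*\in\partial f(x)$, and put $F(v)=f(x+v)-f(x)-x^*(v)$ and $Tu=\sum_{j\le m}u_jh_j$. Since $F\ge0=F(0)$, we have
$$F(Tu)=\tfrac12\langle Au,u\rangle+o(\|u\|^2).$$
Because $x\notin Q_2(f)$, there are nonzero vectors $v_i\to0$ with $F(v_i)=o(\|v_i\|^2)$. By continuity we can take $v_i\in Y$. Choose $\kappa\in(0,\frac12)$ with $\operatorname{tr}A<1-2\kappa$, and set
$$\delta_i=\frac{\kappa\|v_i\|}{m+1},\qquad k_i=(m+1)\frac{v_i}{\|v_i\|}.$$
Then $\delta_ik_i=\kappa v_i$. Convexity gives, uniformly for $(u,s)\in S_{\mathbb R^{m+1}}$,
$$\begin{aligned}F\big(\kappa v_i+\delta_i(Tu+sk_i)\big)&\le(1-2\kappa)F\Big(\frac{\delta_iTu}{1-2\kappa}\Big)+2\kappa F\Big(\frac{1+s}2v_i\Big)\\&\le\frac{\delta_i^2\langle Au,u\rangle}{2(1-2\kappa)}+o(\delta_i^2).\end{aligned}$$
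The mean of $\langle Au,u\rangle$ over this sphere is $\operatorname{tr}A/(m+1)$, and $F(\kappa v_i)\ge0$.

Fix a large $i$ and put $h_{m+1}=k_i$, $\delta=\delta_i$, $z=x+\kappa v_i$. Affine terms do not affect the inequality in Lemma 1. Hence the function
$$g_z(u)=f\Big(z+\sum_{j\le m+1}u_jh_j\Big)$$
satisfies the assumption of that lemma in $\mathbb R^{m+1}$. Moreover, $z+\sum_ju_jh_j\in O$ for $\|u\|\le\delta$.

Both properties persist under small changes of $z$. By (3) we may thus suppose that $Q_2(f)$ is null in $z+E$, where $E=\operatorname{span}\{h_1,\dots,h_{m+1}\}$. Its preimage under the affine surjection $u\mapsto z+\sum_ju_jh_j$ is then null in $\mathbb R^{m+1}$. Lemma 1 now provides $x'$.

*Step 2.* We start with $x_0\in\Omega\setminus Q_2(f)$ and a closed ball $D_0\subset\Omega$ centred at $x_0$. For $m\ge1$, Step 1 gives an admissible $(x_m;h_1,\dots,h_m)$ with $x_m\in\operatorname{int}D_{m-1}$. By the trace condition there is $t_m\in(0,1/m)$ such that
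$$\sum_{j=1}^m\big(f(y+t_mh_j)+f(y-t_mh_j)-2f(y)\big)<t_m^2\tag{4}$$
for $y=x_m$. By continuity, (4) holds on a closed ball $D_m\subset D_{m-1}$ centred at $x_m$ whose radius lies in $(0,1/m)$.

Since $X$ is complete, there is $y\in\bigcap_mD_m$. Each summand in (4) is nonnegative, and $f(y-th)-f(y)\ge-tf^\ell(y;h)$ by convexity. Therefore
$$f(y+t_mh_j)-f(y)-t_mf^\ell(y;h_j)<t_m^2,\quad\forall m\ge j.$$
So $f^{\prime\ell}_P(y;h_j)\le2$, and by homogeneity $c_f(y)\le2/j^2$ for every $j$. This contradicts $c_f(y)>0$. □

**Corollary 1.** *Let $X$, $\Omega$ and $f$ be as in Theorem 3, and let $B\subset\Omega$ be an open ball.*

(i) *For every positive integer $d\le\dim X$, the set $Q_2(f)\cap B$ has positive measure in some $d$-dimensional affine subspace.*

(ii) *If $X$ is separable, then $\gamma(Q_2(f)\cap B)>0$ for every nondegenerate Gaussian measure $\gamma$.*

**Proof.** We apply Theorem 3 on $B$ and write $Q=Q_2(f)\cap B$. Let $z\in W$, and let $E'\supset E$ have finite dimension at least $d$. As $W$ is open, Fubini's theorem shows that $Q$ has positive measure in $z+E'$. A second use of Fubini's theorem gives (i).

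For (ii), let $Y$ be the Cameron–Martin space. If $\gamma(Q)=0$, then $\gamma(Q-u)=0$ for all $u\in E$ by (C). Hence $Q$ is null in $z+E$ for $\gamma$-almost every $z$, which contradicts $\gamma(W)>0$. □

For a Gâteaux differentiable $f$, convexity in Theorem 3 is automatic. Indeed, $c_f>0$ prevents $f$ minus an affine function from having a maximum inside a segment.

Completeness cannot be omitted, because of the familiar two-norm discrepancy. On $C[0,1]$ with the $L^2$ norm, the function $f(u)=\int_0^1\sqrt{1+u^2}$ has $c_f(u)\ge(1+\|u\|_\infty^2)^{-3/2}$. Its first-order remainder at an increment $v$ is at most $2\|v\|_{L^1}$, so $Q_2(f)=\emptyset$.

We now show how little Corollary 1 can be improved. The next two lemmas concern the following families of balls. Let $0<w<1$, let $(x_k)$ be a sequence in $H$, and let $(e_k)$ be an orthonormal sequence such that
$$\langle x_j,e_k\rangle=0\quad\text{whenever }j\le k.\tag{5}$$
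For $\tau>w$ we put $G(\tau)=\bigcup_kB_k(\tau)$, where
$$B_k(\tau)=B\big(x_k+\tau e_k,\sqrt{\tau^2-w^2}\big)=\{y;\ \|y-x_k\|^2+w^2<2\tau\langle y,e_k\rangle\}.$$
Note that $0\notin G(\tau)$ and $B_k(\tau)\subset B(x_k,2\tau)$. For $\tau<\tau'$ we have
$$\operatorname{dist}\big(G(\tau),H\setminus G(\tau')\big)\ge\sqrt{\tau'^2-w^2}-\sqrt{\tau^2-w^2}-(\tau'-\tau)>0.\tag{6}$$

**Lemma 2.** *There is an absolute constant $M$ with the following property. If $n\ge1$, $\|x_k\|\le n$ for all $k$, and $w<\tau\le1$, then every affine subspace $L$ of dimension $d\in\{1,2\}$ satisfies*
$$\lambda_d(G(\tau)\cap L)\le M\tau^2w^{d-2}\log^2(4n/w).$$

**Proof.** *Step 1.* Let $E=\operatorname{span}L$, so that $\dim E\le3$. For $\rho,s>0$, let $I(\rho,s)$ be the set of those $k$ for which some $y_k\in E$ satisfies
$$\|y_k\|\le3n,\qquad\|y_k-x_k\|\le\rho,\qquad\langle y_k,e_k\rangle\ge s.$$
We claim that
$$\operatorname{card}I(\rho,s)\le6(\rho/s)^2\log(1+9n^2/\rho^2).\tag{7}$$
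We use a determinant argument known from least squares theory, cf. [16].

Take $\nu$ indices from $I(\rho,s)$ and renumber them $1,\dots,\nu$, keeping their order. Let $a_k$ be the orthogonal projection of $e_k$ onto $E$, and let $\alpha=\rho^2/(9n^2)$. Define operators on $E$ by
$$A_j=\alpha\,\mathrm{Id}+\sum_{k=j}^\nu a_k\otimes a_k,\qquad1\le j\le\nu+1.$$
Then $A_{\nu+1}=\alpha\,\mathrm{Id}$. Bessel's inequality and (5) give $A_1\le(1+\alpha)\mathrm{Id}$ and
$$\langle A_jy_j,y_j\rangle=\alpha\|y_j\|^2+\sum_{k=j}^\nu\langle y_j-x_j,e_k\rangle^2\le2\rho^2.$$
Put $\beta_j=\langle A_j^{-1}a_j,a_j\rangle$. By the Cauchy–Schwarz inequality, $s^2\le\langle a_j,y_j\rangle^2\le2\rho^2\beta_j$. Also $\det A_{j+1}=(1-\beta_j)\det A_j\le e^{-\beta_j}\det A_j$. Hence
$$\frac{\nu s^2}{2\rho^2}\le\sum_{j=1}^\nu\beta_j\le\log\frac{\det A_1}{\det A_{\nu+1}}\le3\log(1+1/\alpha),$$
which proves (7).

*Step 2.* Let $y\in B_k(\tau)\cap L$. Then $\|y-x_k\|<2$ and $\|y\|\le3n$. Put $\rho_i=2^iw$, and take the least $i\ge0$ with $\|y-x_k\|\le\rho_i$. Then $\rho_i<4$ and $\|y-x_k\|^2+w^2\ge\rho_i^2/4$. Consequently $k\in I(\rho_i,\rho_i^2/(8\tau))$.

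By (7), this index set has at most $768\,\tau^2\rho_i^{-2}\log(4n/w)$ elements. A closed ball of radius $\rho_i$ meets $L$ in measure at most $4\rho_i^d$. Thus
$$\lambda_d(G(\tau)\cap L)\le3072\,\tau^2\log(4n/w)\sum_{i\ge0,\ \rho_i<4}\rho_i^{d-2}.$$
The last sum is at most $2/w$ for $d=1$, and at most $3\log(4n/w)$ for $d=2$. □

**Lemma 3.** *Let $\pi$ be the orthogonal projection onto the closed span of $(e_k)$, and suppose that its kernel is infinite-dimensional. If $n\ge1$, $r>w$ and $x\notin G(2n^2r)$, then*
$$\operatorname{dist}(x+v,H\setminus G(r))\le\|\pi v\|+\|v\|/n,\quad\forall v\in H.$$

**Proof.** The set $J=\{k;\ 2r\langle x,e_k\rangle>w^2\}$ is finite. Put $v'=v-\pi v$. Choose $u\in\ker\pi$ with $\|u\|=\|v\|/n$ which is orthogonal to $x+v'-x_k$ for all $k\in J$. It suffices to show that $y=x+v'+u$ lies outside $G(r)$.

We have $\langle y,e_k\rangle=\langle x,e_k\rangle$ for all $k$, so $y\notin B_k(r)$ for $k\notin J$. For $k\in J$, orthogonality gives
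$$\|x-x_k\|^2\le2\|x+v'-x_k\|^2+2\|v\|^2\le2n^2\|y-x_k\|^2.$$
Since $x\notin B_k(2n^2r)$, it follows that
$$4n^2r\langle y,e_k\rangle\le\|x-x_k\|^2+w^2\le2n^2(\|y-x_k\|^2+w^2).$$
So $y\notin B_k(r)$ in this case too. □

In the sequel we write
$$p_1=4,\qquad p_2=+\infty,\qquad D_f(x;v)=f(x+v)-f(x)-\langle\nabla f(x),v\rangle.$$

**Proposition 1.** *Let $d\in\{1,2\}$ and $\varepsilon>0$, and let $Z\subset H$ be a closed infinite-dimensional subspace. There are a convex function $f$ on $H$ with 2-Lipschitz gradient and $0\le f\le\frac12\|\cdot\|^2$, and an open set $N\subset H$, such that:*

(a) *$\lambda_d(N\cap L)\le\varepsilon$ for every $d$-dimensional affine subspace $L$;*

(b) *$c_f(x)>0$ for all $x\in H$, and $f^{\prime\ell}_P(x;h)=\|h\|^2$ for all $x\notin N$ and $h\in H$;*

(c) *if $x\notin N$, $2\le p<p_d$ and $\eta>0$, then there are $t\in(0,\eta)$ and an infinite orthonormal set of vectors $e\in Z$ with $D_f(x;te)\le\eta t^p$.*

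**Proof.** *Step 1. The balls.* Fix mutually orthogonal closed infinite-dimensional subspaces $Z_n\subset Z$. We construct open sets $U_n\subset V_n\subset W_n$, none containing 0, by induction.

At stage $n$, put
$$K_n=\{x;\ \|x\|\le n\}\setminus\bigcup_{m<n}W_m.$$
Let $(x_{n,k})_k$ be a dense sequence in $K_n$ in which each term occurs infinitely often. Choose an orthonormal sequence $(e_{n,k})_k$ in $Z_n$ satisfying (5). For $r_n\in(0,1)$, set
$$w_n=r_n^{\,2-1/(n+1)}\ \text{ if }d=1,\qquad w_n=r_n^{\,n+1}\ \text{ if }d=2.$$
Let $G_n(\tau)$ be the corresponding unions of balls, and define
$$U_n=G_n(r_n),\qquad V_n=G_n(2n^2r_n),\qquad W_n=G_n(4n^2r_n).$$
For fixed $n$, the bound of Lemma 2 for $W_n$ tends to 0 with $r_n$. Using also (6), we can take $r_n$ so small that

- $4n^2r_n\le1$;
- $4n^2r_n<\operatorname{dist}(V_m,H\setminus W_m)$ for all $m<n$;
- $\lambda_d(W_n\cap L)\le2^{-n}\varepsilon$ for all $d$-dimensional $L$.

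Then $N=\bigcup_nW_n$ satisfies (a). Every point of $V_n$ lies within $4n^2r_n$ of $K_n$, so the sets $V_n$ are pairwise disjoint. By (6), $\overline{U_n}\subset V_n$. Finally,
$$r_n\to0\quad\text{and}\quad w_n^2/r_n^p\to0\ \text{ for every }p<p_d.\tag{8}$$

*Step 2. The function.* Put $C=H\setminus\bigcup_nU_n$ and $s_n(x)=\operatorname{dist}(x,H\setminus U_n)$. At each point at most one $s_n$ is nonzero. The boundary of $U_n$ lies in $V_n\setminus U_n\subset C$, and hence
$$\operatorname{dist}(x,C)=\max_ns_n(x).\tag{9}$$
Define
$$g_n(x)=\tfrac12\|x\|^2-\tfrac12(1-w_n^2)s_n(x)^2,\qquad g=\min_ng_n.$$
As Asplund observed [17], the function $\|x\|^2-s_n(x)^2=\sup_{z\notin U_n}(2\langle z,x\rangle-\|z\|^2)$ is convex. So $g_n-\frac12w_n^2\|\cdot\|^2$ is convex.

The function $\min_{n\le m}g_n$ equals $g_n$ on $V_n$ for $n\le m$, and it equals $\frac12\|\cdot\|^2$ outside $\bigcup_{n\le m}\overline{U_n}$. It is thus locally convex, hence convex. Letting $m\to\infty$, we see that $g$ is convex. It is continuous because $g\le\frac12\|\cdot\|^2$.

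We set
$$f(x)=\tfrac12\min_{y\in H}\big(g(y)+\tfrac12\|2x-y\|^2\big).\tag{10}$$
By (B), $f$ is convex and its gradient $\nabla f(x)=2x-\operatorname{prox}(2x)$ is 2-Lipschitz.

By (9), $g(y)\ge\langle z,y\rangle-\frac12\|z\|^2$ for all $z\in C$. Inserting this in (10) gives $f(x)\ge\frac12\|x\|^2-\frac12\|x-z\|^2$. Taking $y=x$ in (10) gives an upper bound. Together,
$$\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,C)^2\le f(x)\le\tfrac12\|x\|^2.\tag{11}$$
As $0\in C$, we have $f\ge0$. For $x\in C$, (11) shows that $f(x)=\frac12\|x\|^2$ and $\nabla f(x)=x$.

*Step 3. Proof of* (b). First let $x\notin\bigcup_nV_n$, which includes the case $x\notin N$. Fix $h\in H$ and $m\in\mathbb N$. For small $t>0$ we have $s_n(x+th)=0$ for all $n<m$. For $n\ge m$, Lemma 3 gives
$$s_n(x+th)\le t\big(\|\pi_nh\|+\|h\|/n\big),$$
where $\pi_n$ is the orthogonal projection onto $Z_n$. Since $\pi_nh\to0$, formula (9) yields $\operatorname{dist}(x+th,C)=o(t)$. By (11), $f^{\prime\ell}_P(x;h)=\|h\|^2$.

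Now let $x$ be arbitrary. Put $y=\operatorname{prox}(2x)$ and $x^*=2x-y=\nabla f(x)\in\partial g(y)$. If $y\notin\bigcup_nV_n$, then $g\le\frac12\|\cdot\|^2$ with equality at $y$. This forces $x^*=y$, so $x=y$ and the previous case applies.

If $y\in V_n$, then $g=g_n$ near $y$. Hence, for small $u$,
$$g(y+u)\ge g(y)+\langle x^*,u\rangle+\tfrac12w_n^2\|u\|^2.$$
For small $v$ we apply this to $u=\operatorname{prox}(2x+2v)-y$. Since $2f(x+v)=g(y+u)+\frac12\|x^*+2v-u\|^2$, we get
$$2D_f(x;v)\ge\tfrac12w_n^2\|u\|^2+\tfrac12\|2v-u\|^2\ge w_n^2\|v\|^2.$$
Thus $c_f(x)\ge w_n^2>0$.

*Step 4. Proof of* (c). Let $x\notin N$ and $n\ge\|x\|$. Then $x\in K_n\cap C$, and $x_{n,k}\to x$ along a subsequence of indices $k$. For $v_k=r_ne_{n,k}$ we have
$$s_n(x+v_k)\ge\sqrt{r_n^2-w_n^2}-\|x-x_{n,k}\|.$$
We estimate $f(x+v_k/2)$ by taking $y=x+v_k$ in (10). This gives
$$\begin{aligned}D_f(x;v_k/2)&\le\tfrac12\big(g(x+v_k)-\tfrac12\|x\|^2-\langle x,v_k\rangle\big)\\&\le\tfrac14\big(r_n^2-(1-w_n^2)s_n(x+v_k)^2\big).\end{aligned}$$
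Along the subsequence, the upper limit of the last expression is at most $\frac14w_n^2(1+r_n^2)<w_n^2$. So $D_f(x;\frac12r_ne_{n,k})\le w_n^2$ for infinitely many $k$. By (8), assertion (c) holds with $t=r_n/2$ for a sufficiently large $n$. □

**Theorem 4.** *Let $d\in\{1,2\}$, and let $L$ range over all $d$-dimensional affine subspaces of $\ell_2$.*

(i) *For every $\varepsilon>0$ there are a convex $C^{1,1}$ function $f$ on $\ell_2$ and an open set $N$, with $\lambda_d(N\cap L)\le\varepsilon$ for all $L$, such that*
$$c_f(x)>0\quad\forall x\in\ell_2,\qquad Q_p(f)\subset N\quad\forall p\in[2,p_d).$$

(ii) *There are a convex $C^{1,1}$ function $f$ on $\ell_2$ and a Borel set $N$, with $\lambda_d(N\cap L)=0$ for all $L$, such that*
$$c_f(x)>0\quad\forall x\notin N,\qquad Q_p(f)\subset N\quad\forall p\in[2,p_d).$$

**Proof.** Part (i) follows at once from Proposition 1. We prove (ii).

*Step 1.* Choose a closed subspace $Z$ such that both $Z$ and $Z^\perp$ are infinite-dimensional. Let $f_j$ and $N_j$ be given by Proposition 1 with $\varepsilon=8^{-j}$.

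Write $H$ as an orthogonal sum of closed infinite-dimensional subspaces $H_j$, $j\ge1$. Let $S_j$ be a linear operator which maps $H_j$ isometrically onto $Z$ and vanishes on $H_j^\perp$. Let $R:H\to Z^\perp$ be an injective compact linear operator with $\|R\|\le1$, and put $T_j=S_j+2^{-j}R$. Then
$$\|T_jv\|\ge2^{-j}\|Rv\|,\qquad\|v\|^2\le\sum_j\|T_jv\|^2\le2\|v\|^2.\tag{12}$$
We define
$$f(x)=\sum_jf_j(T_jx),\qquad N=\{x;\ T_jx\in N_j\text{ for infinitely many }j\}.$$
On the $\ell_2$-sum of copies of $H$, the function $(y_j)\mapsto\sum_jf_j(y_j)$ is convex and has the 2-Lipschitz gradient $(\nabla f_j(y_j))_j$. By (12), $f$ is therefore convex and $C^{1,1}$, and
$$D_f(x;v)=\sum_jD_{f_j}(T_jx;T_jv),\qquad0\le D_{f_j}(y;u)\le\|u\|^2.\tag{13}$$

*Step 2.* Given $L$, there is $\kappa>0$ with $\|Rv\|\ge\kappa\|v\|$ for all $v$ parallel to $L$. By (12), $T_jL$ is $d$-dimensional and
$$\lambda_d(L\cap T_j^{-1}N_j)\le(2^j/\kappa)^d\,8^{-j}.$$
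These bounds are summable, so $\lambda_d(N\cap L)=0$ by the Borel–Cantelli lemma.

*Step 3.* Let $x\notin N$. The numbers $c_{f_j}(T_jx)$ are positive, and all but finitely many equal 1. Their infimum $c$ is thus positive. By (12), (13) and Fatou's lemma,
$$f^{\prime\ell}_P(x;h)\ge c\sum_j\|T_jh\|^2\ge c\|h\|^2.$$

Next fix $j$ with $T_jx\notin N_j$, and let $2\le p<p_d$ and $\eta>0$. Proposition 1(c) provides $t\in(0,\eta)$ and an orthonormal sequence $(e_i)$ in $Z$ with $D_{f_j}(T_jx;te_i)\le\eta t^p$. Choose $u_i\in H_j$ with $S_ju_i=e_i$. The vectors $u_i$ are orthonormal, so $Ru_i\to0$. Since $D_{f_j}(T_jx;\cdot)$ is Lipschitz on bounded sets, (13) gives
$$D_f(x;tu_i)\le D_{f_j}\big(T_jx;te_i+2^{-j}tRu_i\big)+t^2\|Ru_i\|^2\le2\eta t^p$$
for large $i$. As $\eta$ was arbitrary, $x\notin Q_p(f)$. □

By (C) and Fubini's theorem, the set $N$ in part (ii) is null for every nondegenerate Gaussian measure. For $d=2$, Gaussian-almost every point thus has a coercive Peano derivative, and yet is not an isolated minimizer of any order for any linear perturbation.

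In both parts, if $x\notin N$, then the function $y\mapsto f(y)-\langle\nabla f(x),y\rangle-\|y-x\|^3$ is $C^{1,1}$ near $x$ and satisfies all assumptions of Theorem 2 except the Fréchet property. It does not even have a local minimum at $x$. We do not know whether the bound $p_1=4$ for lines can be raised.

We close with an example showing that measure cannot be replaced by category in Corollary 1.

**Example 1.** We construct a convex $C^{1,1}$ function $f$ on $\ell_2$ such that $c_f>0$ everywhere and $Q_2(f)$ is meagre.

Let $A\subset(0,1)$ be a compact nowhere dense set of positive measure, and let $A'=\bigcup_{i=1}^4(A+i)$. There is a $C^{1,1}$ function $\varphi$ on $\mathbb R$, vanishing outside $(1,5)$, with
$$\varphi''=\mathbf 1_{A+1}-\mathbf 1_{A+2}-\mathbf 1_{A+3}+\mathbf 1_{A+4}\quad\text{a.e.},$$
because the right-hand side has zero integral and zero first moment. For $\xi\in\ell_2$ put
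$$q_n(\xi)=\xi_n^2+2^{-n}(\xi_1^2+\dots+\xi_n^2),\qquad\text{so that}\quad\|\xi\|^2\le\sum_nq_n(\xi)\le2\|\xi\|^2.$$

We choose numbers $t_n\in(0,1/n)$ by induction. Once $t_n$ is known, we put $O_n=\mathbb R\setminus t_nA'$ and fix a sequence $(a_{n,i})_i$ in $O_n$ which is dense in $\mathbb R$ and has $a_{n,1}=0$.

At stage $n$, take a smooth function $\psi_n:\mathbb R^{n-1}\to[0,1]$ with compact support in $O_1\times\dots\times O_{n-1}$. We require that $\psi_n=1$ at the finitely many points $(a_{1,i_1},\dots,a_{n-1,i_{n-1}})$ with all $i_m\le n$. For $n=1$ we read $\psi_1=1$. Define
$$f_n(\xi)=\tfrac12q_n(\xi)+t_n^2\,\psi_n(\xi_1,\dots,\xi_{n-1})\,\varphi(\xi_n/t_n).$$
Take $t_n$ so small that, almost everywhere in $\mathbb R^n$, the Hessian form of $f_n$ differs from $q_n(h)+\psi_n\varphi''(\xi_n/t_n)h_n^2$ by at most $2^{-n-1}(h_1^2+\dots+h_n^2)$. This form then lies between $2^{-n-2}q_n$ and $2q_n$. It is at least $q_n/2$ outside the closed set
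$$\Sigma_n=\{\xi;\ (\xi_1,\dots,\xi_{n-1})\in\operatorname{supp}\psi_n,\ \xi_n\in t_nA'\}.$$

Since $f_n(0)=0$ and $\nabla f_n(0)=0$, the sum $f=\sum_nf_n$ is a convex $C^{1,1}$ function on $\ell_2$. The sets $\Sigma_n\subset\ell_2$ are pairwise disjoint. By Fatou's lemma, $c_f\ge2^{-n-2}$ on $\Sigma_n$, and $c_f\ge\frac12$ outside $\bigcup_n\Sigma_n$.

The finitely supported points $z$ with $z_m\in\{a_{m,i};\ i\ge1\}$ for all $m$ are dense in $\ell_2$. For such a $z$ and all large $n$, we have $z_n=0$ and $\psi_n(z_1,\dots,z_{n-1})=1$. Let $b_n$ be the $n$th unit vector, and consider the line $s\mapsto z+sb_n$. Along it, $f_m$ is constant for $m<n$, and $f_m$ has second derivative at most $2^{1-m}$ for $m>n$. The second derivative of $f_n$ equals $2^{-n}$ for almost every $s\in t_n(A+2)$. For these $s$,
$$c_f(z+sb_n)\le3\cdot2^{-n},\qquad0<s<3/n.$$
So the infimum of $c_f$ over every ball is 0. On the other hand, $c_f\ge2/j$ on the closed set $Q^j$ defined by (2). Each $Q^j$ is therefore nowhere dense, and $Q_2(f)$ is meagre. ♣

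## References

[1] I. Ginchev, A. Guerraggio, M. Rocca, From scalar to vector optimization, Appl. Math. 51 (2006) 5–36.

[2] D. Bednařík, K. Pastor, On second-order conditions in unconstrained optimization, Math. Program. 113 (2008) 283–298.

[3] D. Bednařík, K. Pastor, ℓ-stable functions are continuous, Nonlinear Anal. 70 (2009) 2317–2324.

[4] D. Bednařík, K. Pastor, Fréchet approach in second-order optimization, Appl. Math. Lett. 22 (2009) 960–967.

[5] Z. Wei, J.-C. Yao, Second-order optimality conditions by generalized derivatives and applications in Hilbert spaces, arXiv:1607.06569.

[6] C. Christof, G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, SIAM J. Optim. 28 (2018) 2097–2130.

[7] J.M. Borwein, D. Noll, Second order differentiability of convex functions in Banach spaces, Trans. Amer. Math. Soc. 342 (1994) 43–81.

[8] R. Deville, E.M. El Haddad, The subdifferential of the sum of two functions in Banach spaces II. Second order case, Bull. Austral. Math. Soc. 51 (1995) 235–248.

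[9] Z. Wang, Second-order differentiability of convex functions in infinite dimensions, arXiv:2612.00623.

[10] M. Fabian, Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces, Proc. London Math. Soc. 51 (1985) 113–126.

[11] D. Preiss, J. Tišer, Two unexpected examples concerning differentiability of Lipschitz functions on Banach spaces, in: Geometric Aspects of Functional Analysis, Oper. Theory Adv. Appl. 77, Birkhäuser, Basel, 1995, pp. 219–238.

[12] J. Matoušek, E. Matoušková, A highly non-smooth norm on Hilbert space, Israel J. Math. 112 (1999) 1–27.

[13] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[14] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[15] V.I. Bogachev, Gaussian Measures, Amer. Math. Soc., Providence, 1998.

[16] T.L. Lai, C.Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Ann. Statist. 10 (1982) 154–166.

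[17] E. Asplund, Čebyšev sets in Hilbert space, Trans. Amer. Math. Soc. 144 (1969) 235–240.
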